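# How Distribution-Free Is ECA? Least Favorable Radial Laws for the Multivariate Kendall's Tau

Claude

*Autonomous unpublished manuscript*

**Abstract**

Elliptical component analysis (ECA) estimates principal components from the multivariate Kendall's tau matrix. Each summand of this U-statistic is distribution-free in the elliptical family, but their average is not. We determine how much the radial law can cost, in two settings. For any sample size and dimension, we find the largest possible variance of the statistic. In fixed dimension it yields the sharp lower bound 3/4 for the efficiency of ECA relative to spatial sign PCA with known center. When the effective rank is proportional to the sample size, we find the limiting accuracy of ECA and minimize it over all radial laws. There are two regimes. (i) If the sample size exceeds a gap-weighted effective rank, the worst-case efficiency relative to Gaussian PCA is an explicit function that decreases from 3/4 to 1/3. (ii) If it does not, the worst-case efficiency is zero. In particular, in the spike model with $d/n\to\gamma\ge3$, the worst-case threshold of ECA is exactly $\gamma$, against $\sqrt\gamma$ for Gaussian PCA.

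## 1 Introduction

Principal component analysis (PCA) is unreliable for heavy-tailed data. Let $X_1,\dots,X_n\in\mathbb R^d$ be elliptically distributed with unknown center and scatter matrix $\Sigma$. Han and Liu (2018) estimate the leading eigenvector of $\Sigma$ by that of the multivariate Kendall's tau matrix
$$\widehat K=\frac{2}{n(n-1)}\sum_{i<j}\frac{(X_i-X_j)(X_i-X_j)^T}{\|X_i-X_j\|^2},$$
and call the method ECA. Under conditions on the spectrum, they prove the rate $\sqrt{r^*(\Sigma)\log d/n}$ without moment assumptions. Here $r^*(\Sigma)=\mathrm{Tr}(\Sigma)/\lambda_1(\Sigma)$ is the effective rank.

They also observe that the law of each summand does not involve the radial variable $\xi$, and on this ground liken $\widehat K$ to Tyler's distribution-free estimator. Their bounds are indeed free of $\xi$, because the proofs reduce $\widehat K$ to an average over disjoint pairs. Overlapping pairs, however, have a joint law that depends on $\xi$. This paper asks which radial law is the worst for ECA, and how bad it is. The question is the analogue for ECA of the one Hodges and Lehmann (1956) answered for the Wilcoxon test.

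Let $\lambda_1>\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$. Let $\kappa$ be the limit of $n^{-1}\sum_{j\ge2}\lambda_j/(\lambda_1-\lambda_j)$, a gap-weighted version of $r^*(\Sigma)/n$. We prove the following.

(i) For all $n$, $d$ and $\Sigma$, the largest variance of a linear functional of $\widehat K$ is $(4n-2)/(3n-3)$ times that for the spatial sign covariance matrix with known center (Theorem 3.1).

(ii) In high dimensions, ECA is as accurate as Gaussian PCA on $n/v$ observations, for an explicit $v\in[1,\infty]$ depending on the radii (Theorem 4.2). For multivariate $t$ data with $\nu>2$ degrees of freedom, ECA is asymptotically orthogonal to its target once $\kappa>\nu/(\nu-2)$.

(iii) The largest value of $v$ over all radial laws increases from $4/3$ to $3$ as $\kappa$ runs through $(0,1)$, and is infinite for $\kappa>1$ (Theorem 5.1). The least favorable laws are contaminated Gaussians.

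Table 1 summarizes the high dimensional results.

Table 1: The efficiency $1/v$ relative to PCA on Gaussian data.

| | $\kappa\downarrow0$ | $\kappa\uparrow1$ | $\kappa>1$ |
|---|---|---|---|
| ECA, Gaussian data | 1 | 1 | 1 |
| ECA, least favorable radial law | 3/4 | 1/3 | 0 |
| disjoint pairs only, any radial law | 1/2 | 1/2 | 1/2 |

### 1.1 Related Works

In fixed dimension, Croux et al. (2002) and Taskinen et al. (2012) computed influence functions and efficiencies of sign and rank based principal components at particular distributions. Dümbgen (1998) obtained a linear expansion of the related symmetrized Tyler estimator for $d/n\to0$. The dependence on $\xi$ is visible in such calculations. We know of no sharp bound over all radial laws. The general bound for U-statistics gives 2 in place of our $4/3$.

For $d$ proportional to $n$, Wu (2025) showed that in the independent component model a multiple of $\widehat K$ has the limiting spectrum of a sample covariance matrix. There all pairwise distances are asymptotically equal, so no radial effect appears. Lemma A.2 is an elliptical counterpart of that approximation. Li and Zhou (2017) and Wang et al. (2026) study spatial sign matrices with known center, from which the radii cancel.

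Eigenvector limits for weighted sample covariance matrices are due to Ding and Yang (2021) and Hong et al. (2023), extending Paul (2007). A worst-case analysis needs a version with no regularity condition on the weights or the spectral edge. We derive one (Lemma A.3) from Bandeira et al. (2024), and follow their device of obtaining eigenvectors by perturbing the top eigenvalue. Our contributions are the variance inequality, the identification of the weights that ECA implicitly uses, and the solution of the resulting extremal problem.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $\langle M,N\rangle=\mathrm{Tr}(MN)$. The largest eigenvalue of a symmetric $M$ is $\lambda_1(M)$, and $u_1(M)$ is a corresponding unit eigenvector. We put $x_+=\max(x,0)$. The vectors $e_i$ form the standard basis.

### 1.3 Paper Organization

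Section 2 sets up the model and introduces radial scores. Section 3 gives the variance bound. Section 4 gives the high dimensional limit of ECA, and Section 5 finds its worst case. All proofs are in the appendix.

## 2 Background

### 2.1 Elliptical Distribution

Throughout,
$$X_i=\mu+\xi_iAU_i,\qquad AA^T=\Sigma,$$
where $A\in\mathbb R^{d\times q}$ has rank $q\ge2$. The $U_i$ are uniform on $\mathbb S^{q-1}$, the $\xi_i$ have an arbitrary law $F$ on $(0,\infty)$, and all are independent.

Put $S_i=AU_i/\|AU_i\|$. The spatial sign covariance matrix with known center is $\widehat S=n^{-1}\sum_iS_iS_i^T$, and its law does not depend on $F$. Both $\widehat S$ and $\widehat K$ are unbiased for one matrix $K$, which has the eigenspaces of $\Sigma$ in the same order (Marden, 1999; Han and Liu, 2018, Proposition 2.1).

### 2.2 Radial Scores

Let $\xi,\xi'$ be independent with law $F$. Define the *radial score* and its sample version by
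$$W=\mathbb E\Big(\frac{2\xi^2}{\xi^2+\xi'^2}\,\Big|\,\xi\Big),\qquad W_i=\frac1n\sum_{j=1}^n\frac{2\xi_i^2}{\xi_i^2+\xi_j^2}.$$
For a law $H$ on $[0,2]$, let $I_H(x)=\int(x-w)_+\,dH(w)$. Let $\mathcal H$ be the set of such laws with mean 1 and $I_H(x)\le x^2/4$ on $[0,2]$. This set is weakly compact, and consists of the laws dominated in convex order by the uniform law on $[0,2]$.

**Proposition 2.1.** The law of $W$ and the empirical law of $W_1,\dots,W_n$ belong to $\mathcal H$. In particular, $\mathbb EW^2\le4/3$.

This is a form of the inequality of Landau (1953) for the scores in a tournament.

## 3 ECA: Finite Sample Setting

The first theorem holds for every sample size and dimension.

**Theorem 3.1.** For every $n\ge2$, every $\Sigma$ and $F$, and every symmetric matrix $M$,
$$\mathrm{Var}\langle M,\widehat K\rangle\le\frac{2+(n-2)\mathbb EW^2}{n-1}\,\mathrm{Var}\langle M,\widehat S\rangle .$$
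Moreover,
$$\sup_F\mathrm{Var}\langle M,\widehat K\rangle=\frac{4n-2}{3(n-1)}\,\mathrm{Var}\langle M,\widehat S\rangle .$$
The supremum is approached when $\log\xi$ is uniform on $[0,L]$ and $L\to\infty$.

The main step is Lemma A.1. It says that, for independent uniform unit vectors $U,U'$, the lines spanned by $U$ and by $rU-sU'$ have maximal correlation at most $r^2/(r^2+s^2)$. The Gaussian analogue is a classical consequence of the Hermite expansion, but it covers only Gaussian scale mixtures.

**Corollary 3.2.** Fix $d$ and suppose $\lambda_1>\lambda_2$. Let $V_F$ and $V_0$ be the asymptotic covariance matrices of $u_1(\widehat K)$ and $u_1(\widehat S)$, with signs aligned to $u_1(\Sigma)$. Then $V_F\preceq\frac43V_0$ for every $F$. For each $\Sigma$, the constant is the best possible.

**Remark 3.3.** In the favorable direction, even the rate can depend on $F$. Let $q=2$ and let $\xi$ be constant. By the inscribed angle theorem, the direction of the line through $U_1$ and $U_2$ is independent of $U_1$. Hence $\widehat K$ is a degenerate U-statistic and $\widehat K-K=O_P(1/n)$.

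## 4 ECA: High Dimensional Setting

From now on $d$, $\Sigma$ and $F$ may depend on $n$. The growth of $d$ is unrestricted.

**Assumption 4.1.** For a fixed $\delta>0$ we have $\lambda_2\le(1-\delta)\lambda_1$, and
$$\frac1n\sum_{j\ge2}\frac{\lambda_j}{\lambda_1-\lambda_j}\to\kappa\in(0,\infty),\qquad \frac1n\sum_{j\ge2}\Big(\frac{\lambda_j}{\lambda_1-\lambda_j}\Big)^2\to\eta .$$

This implies $r^*(\Sigma)\asymp n$. We measure accuracy by the overlap $\Omega_n=\{u_1(\widehat K)^Tu_1(\Sigma)\}^2$. Define
$$\rho(v)=\frac{(1-v\eta)_+}{1+v\kappa}.$$
Then $\rho(1)$ is the classical limiting overlap of PCA on $n$ Gaussian observations, and $\rho(v)$ is that of PCA on $n/v$ of them.

We say that the radii have *profile* $(H,b)$ if, in probability, the empirical law of the $W_i$ converges weakly to $H$ and $\max_iW_i\to b$. The radii may also be deterministic. Every deterministic array of radii has a profile along a subsequence. For $t>b$ put
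$$J_k(t)=\int\Big(\frac{w}{t-w}\Big)^k dH(w).$$
The function $J_1$ decreases continuously from $J_1(b+)\in(0,\infty]$ to $0$.

**Theorem 4.2.** Suppose that Assumption 4.1 holds and the radii have profile $(H,b)$.

(a) If $\kappa<J_1(b+)$, let $t>b$ solve $J_1(t)=\kappa$ and put $v=J_2(t)/\kappa^2$. Then $\Omega_n\to\rho(v)$ in probability.

(b) If $\kappa>J_1(b+)$, then $\Omega_n\to0$ in probability.

By the Cauchy–Schwarz inequality, $v\ge1$.

Two observations help to compute profiles. By Hoeffding's inequality, the $W_i$ are uniformly close to the population scores of the $\xi_i$. Also, multiplying the radii by independent $\chi_q$ variables does not change the profile, since $q\ge r^*(\Sigma)\asymp n$. So for a scale mixture $\mu+\tau Z$ with $Z\sim N_d(0,\Sigma)$, the profile can be computed from $\tau$.

- **Gaussian data.** The profile is $(\delta_1,1)$, so $v=1$.

- **Sparse contamination.** Let $\tau=n$ with probability $n^{-1/2}$, and $\tau=1$ otherwise. The profile is $(\delta_1,2)$ and $J_1(2+)=1$. Thus ECA fails for $\kappa>1$. The same profile arises from a Gaussian sample in which a single radius is multiplied by $n$.

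- **Multivariate $t$.** If $\tau$ has a fixed law with unbounded support, then $b=2$. Jensen's inequality gives $1-W/2\ge(1+\tau^2\mathbb E\tau^{-2})^{-1}$, and hence $J_1(2+)\le\mathbb E\tau^2\,\mathbb E\tau^{-2}$. With $\nu>2$ degrees of freedom, this bound equals $\nu/(\nu-2)$.

Gaussian PCA has a positive limiting overlap whenever $\eta<1$, however large $\kappa$ is. The failures in the last two examples occur even when $\eta=0$.

## 5 The Least Favorable Radial Law

### 5.1 The Worst-Case Overlap

Let $0<\kappa<1$ and $H\in\mathcal H$. Jensen's inequality gives $J_1(2+)\ge1$, so $J_1(t)=\kappa$ has a root $t>2$. Write $v(H,\kappa)=J_2(t)/\kappa^2$. The extremal laws will be
$$H_c=c\,\delta_c+(1-c)\,\mathrm{Uniform}[2c,2],\qquad 0\le c\le1 .$$
For $c<1$, the profile $(H_c,2)$ is that of the scale mixture with
$$\tau=1\ \text{ with probability }c,\qquad \log\tau\sim\mathrm{Uniform}[0,L_n]\ \text{ otherwise},\qquad L_n\to\infty. \tag{5.1}$$

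Define $v^*(\kappa)=\max_cv(H_c,\kappa)$. Explicitly,
$$v^*(\kappa)=\frac1{\kappa^2}\max_{0\le c\le1}\Big\{\frac{ct^2}{(t-c)^2}+\frac{(1-c)t^2}{(t-2)(t-2c)}-1-2\kappa\Big\},$$
where $t=t(c,\kappa)>2$ solves
$$\frac{ct}{t-c}+\frac t2\log\frac{t-2c}{t-2}=1+\kappa .$$

**Theorem 5.1.** Under Assumption 4.1,
$$\lim_{n\to\infty}\ \inf_F\ \mathbb E_F\,\Omega_n=\begin{cases}\rho(v^*(\kappa)),&\kappa<1,\\ 0,&\kappa>1.\end{cases}$$
The function $v^*$ is strictly increasing on $(0,1)$, with
$$v^*(0+)=\tfrac43,\qquad v^*(1-)=3 .$$
The limit is attained by a mixture (5.1) when $\kappa<1$, and by sparse contamination when $\kappa>1$.

We make no claim at the jump point $\kappa=1$. The next corollary specializes the theorem to the spike model, in which Gaussian PCA has the threshold $\theta=\sqrt\gamma$ (Baik et al., 2005; Paul, 2007).

**Corollary 5.2.** Let $\Sigma=I_d+\theta uu^T$ with $\|u\|=1$, $d/n\to\gamma\in(0,\infty)$ and $0<\theta\ne\gamma$. The worst-case limiting overlap of ECA is positive if and only if $\theta>\theta^*(\gamma)$, where:

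- for $\gamma\ge3$, $\theta^*(\gamma)=\gamma$;
- for $\gamma<3$, $\theta^*(\gamma)$ is the unique root in $(\gamma,\infty)$ of $\theta^2=\gamma\,v^*(\gamma/\theta)$.

As $\gamma\to0$, we have $\theta^*(\gamma)\sim\sqrt{4\gamma/3}$.

### 5.2 Comparison with Disjoint Blocks

The loss in Theorem 5.1 is not forced by the unknown center. To see this, split the sample into $N=\lfloor n/(m+1)\rfloor$ blocks of size $m+1$, where $1\le m<\min(q,n)$. Let $\Pi_k$ be the orthogonal projection onto the span of the differences within block $k$, and put
$$\widehat K_m=\frac1{mN}\sum_{k=1}^N\Pi_k .$$
Thus $\widehat K_1$ is Kendall's tau restricted to disjoint pairs. Related constructions are the subspace averages of Chakraborty et al. (2017) and the higher order symmetrizations of Dümbgen et al. (2015).

**Proposition 5.3.** The law of $\widehat K_m$ does not depend on $\mu$ or $F$. Under Assumption 4.1, the overlap of $u_1(\widehat K_m)$ converges in probability to $\rho(1+1/m)$ for fixed $m$, and to $\rho(1)$ if $m\to\infty$ and $m=o(n)$.

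**Remark 5.4.** The matrix $\widehat K$ is the Rao–Blackwellization of $\widehat K_1$, so it estimates $K$ at least as well under every convex loss. Its leading eigenvector can still be much worse. In the spike model with $\sqrt{2\gamma}<\theta<\gamma/3$ and multivariate $t_3$ data, disjoint pairs give a positive limiting overlap, while the full U-statistic gives zero.

## A Proofs

Two quoted results, Lemmas A.6 and A.7, are stated in Section A.5.

### A.1 Proofs of Results in Section 2

*Proof of Proposition 2.1.* The kernel $k(r,s)=2r^2/(r^2+s^2)$ satisfies $k(r,s)+k(s,r)=2$. Hence $\mathbb EW=1$. If a set $E$ has $F(E)=p$, then
$$\mathbb E\,W1_E(\xi)\ge\mathbb E\,k(\xi,\xi')1_E(\xi)1_E(\xi')=p^2 .$$
Take $E$ to be the set of radii with score below $x$. This gives $\mathbb E(x-W)_+\le xp-p^2\le x^2/4$. The sample statement is the case where $F$ is the empirical law of the radii.

Finally, for $\varphi\in C^2[0,2]$ and $H$ of mean 1, Taylor's formula at 2 gives
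$$\int\varphi\,dH=\varphi(2)-\varphi'(2)+\int_0^2\varphi''(x)I_H(x)\,dx. \tag{A.1}$$
The uniform law has $I_H(x)=x^2/4$ and second moment $4/3$. ∎

### A.2 Proofs of Results in Section 3

Functions on $\mathbb S^{q-1}$ are extended to $\mathbb R^q\setminus\{0\}$ so as to be constant on rays. For $x\ge0$, the operator $f\mapsto\mathbb Ef(\cdot-\sqrt x\,U)$ is a contraction of $L^2(\mathbb S^{q-1})$ that commutes with the orthogonal group. It therefore multiplies spherical harmonics of degree $l$ by a scalar
$$g_l(x)=\mathbb EP_l(\cos\alpha).$$
Here $P_l$ is the Gegenbauer polynomial normalized by $P_l(1)=1$, and $\alpha$ is the angle between a unit vector $u$ and $u-\sqrt x\,U$.

**Lemma A.1.** For every even $l\ge2$ and every $x\ge0$, we have $|g_l(x)|\le1/(1+x)$.

*Proof.* The function $g=g_l$ is continuous, smooth away from $x=1$, and has $g(0)=1$. Near zero it is an even analytic function of $\sqrt x$, hence analytic in $x$.

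Let $Y$ be a spherical harmonic of degree $l$. The spherical mean $\Phi(y,s)=\mathbb EY(y-sU)$ equals $Y(y)\,g(s^2/\|y\|^2)$. For $\|y\|\ne s$ it satisfies Darboux's equation $\Delta_y\Phi=\Phi_{ss}+(q-1)s^{-1}\Phi_s$. With $N_l=l(l+q-2)/4\ge q/2$, this reads
$$x(1-x)g''+\{\tfrac q2(1+x)-2x\}g'+N_lg=0 .$$
So $z=(1+x)g$ solves $p_2z''+p_1z'+p_0z=0$, where
$$p_2=x(1-x),\qquad p_1=\frac q2(1+x)-\frac{4x}{1+x},\qquad p_0=N_l-\frac q2+\frac{4x}{(1+x)^2}.$$
We must show that $|z|\le1$.

*The range $x\le1$.* We use Sonin's method (Szegő, 1975, Section 7.31). On $(0,1)$ the coefficient $p_0$ is positive and increasing. Put $\mathcal E=z^2+(p_2/p_0)z'^2$. The differential equation gives
$$\mathcal E'=\Big\{\Big(\frac{p_2}{p_0}\Big)'-\frac{2p_1}{p_0}\Big\}z'^2\le\frac{p_2'-2p_1}{p_0}z'^2 .$$
Since $q\ge2$, we have $p_2'-2p_1\le-(1-3x+4x^2)/(1+x)<0$. So $\mathcal E$ is nonincreasing.

If $l>2$, then $p_2/p_0\to0$ as $x\to0$. If $l=2$, this ratio is bounded and the equation at $0$ gives $z'(0)=0$. In both cases $\mathcal E(0+)=1$. Thus $|z|\le1$ on $[0,1]$.

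*The behavior at infinity.* The function $\Phi(y,1)=Y(y)g(\|y\|^{-2})$ is smooth in the open unit ball. On the sphere, each of its homogeneous Taylor terms at $0$ is a multiple of $Y$. Those of degree below $l$ are also orthogonal to $Y$, so they vanish. Hence $g(x)=O(x^{-l/2})$, and $z(\infty)=0$ for $l\ge4$.

For $l=2$, put $\omega=u^TU$. Then
$$g_2(x)=1-\frac q{q-1}\,\mathbb E\frac{1-\omega^2}{1-2\omega x^{-1/2}+x^{-1}} .$$
Expand in $x^{-1/2}$ and use $\mathbb E\omega^2=1/q$ and $\mathbb E\omega^4=3/\{q(q+2)\}$. This gives $z(\infty)=(q-2)/(q+2)$.

*The range $x>1$.* If $|z|$ exceeded 1 somewhere, $z$ would have a positive local maximum or a negative local minimum in $(1,\infty)$. At that point $z''=(p_0/|p_2|)z$ has the sign of $z$, which is impossible. ∎

*Proof of Theorem 3.1.* Let
$$f(y)=\frac{y^TA^TMAy}{\|Ay\|^2}-\langle M,K\rangle .$$
This function is bounded, even, and has mean zero on the sphere. So its harmonic expansion $f=\sum f_l$ contains only even degrees $l\ge2$. Put $\sigma^2=\mathbb Ef(U)^2=n\,\mathrm{Var}\langle M,\widehat S\rangle$.

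The direction of $\xi_1U_1-\xi_2U_2$ is uniform, so Hoeffding's variance formula gives
$$\mathrm{Var}\langle M,\widehat K\rangle=\frac{2\sigma^2+4(n-2)\zeta}{n(n-1)},\qquad \zeta=\mathbb E\big[\mathbb E\{f(\xi_1U_1-\xi_2U_2)\mid\xi_1,U_1\}^2\big]. \tag{A.2}$$
By orthogonality of the $f_l$ and Lemma A.1,
$$\zeta=\sum_l\mathbb Ef_l(U)^2\cdot\mathbb E\big[\mathbb E\{g_l(\xi_2^2/\xi_1^2)\mid\xi_1\}^2\big]\le\tfrac14\sigma^2\,\mathbb EW^2 .$$
This proves the first inequality. Proposition 2.1 then gives the upper bound on the supremum.

For sharpness, let $\xi_i=e^{LT_i}$ with $T_i$ uniform on $[0,1]$, and let $R_i$ be the rank of $T_i$. As $L\to\infty$, each difference aligns with the member of the pair that has the larger radius. So almost surely
$$\widehat K\to\sum_i\frac{2(R_i-1)}{n(n-1)}S_iS_i^T .$$
The weights are independent of the $S_i$ and sum to one. Their squares sum to $(4n-2)/\{3n(n-1)\}$. Bounded convergence finishes the proof. ∎

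*Proof of Corollary 3.2.* The asymptotic variances of $\langle M,\widehat K\rangle$ and $\langle M,\widehat S\rangle$ are $4\zeta$ and $\sigma^2$, and we showed that $4\zeta\le\frac43\sigma^2$. Sharpness for $n=3$, together with (A.2), shows that $4\zeta\to\frac43\sigma^2$ as $L\to\infty$, for every $M$. Now apply the delta method to $u_1(\cdot)$ at $K$. ∎

### A.3 Proofs of Results in Section 4

Here Assumption 4.1 is in force and we normalize $\lambda_1=1$, so that $\mathrm{Tr}(\Sigma)\asymp n$. Write $U_i=Z_i/\|Z_i\|$ with $Z_i\sim N_q(0,I_q)$. Let $G$ be the $d\times n$ matrix with columns $AZ_i$.

The first lemma replaces $\widehat K$ by a weighted Gaussian sample covariance matrix.

**Lemma A.2.** Let the radii be deterministic with profile $(H,b)$. Put
$$e_{ij}=\frac{\xi_ie_i-\xi_je_j}{(\xi_i^2+\xi_j^2)^{1/2}},\qquad B=\frac2n\sum_{i<j}e_{ij}e_{ij}^T .$$
Then the spectral distribution of $B$ converges to $H$, $\|B\|\to b$, and
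$$\|\mathrm{Tr}(\Sigma)\widehat K-GBG^T/n\|=o_P(1).$$

*Proof.* We have $B=\mathrm{diag}(W_i)-C$, where
$$C_{ij}=\frac2n\,\frac{\xi_i\xi_j}{\xi_i^2+\xi_j^2}=\frac2n\int_0^\infty\xi_ie^{-s\xi_i^2}\,\xi_je^{-s\xi_j^2}\,ds .$$
So $C\succeq0$ and $\mathrm{Tr}(C)=1$. The ordered eigenvalues of $B$ therefore lie below the ordered scores, with total deficit 1. Also $\|B\|\ge\max_iB_{ii}=\max_iW_i-1/n$. This proves the first two claims.

Define $\tilde e_{ij}$ and $\tilde B$ in the same way from $\tilde\xi_i=\xi_i\sqrt q/\|Z_i\|$. Then $X_i-X_j$ is a multiple of $G\tilde e_{ij}$. By Lemma A.6 with $p=2$ and a union bound, $\|Ge\|^2/\mathrm{Tr}(\Sigma)=1+o_P(1)$ uniformly over unit vectors $e$ with at most two nonzero entries. Hence $\mathrm{Tr}(\Sigma)\widehat K$ lies between the matrices $(1\pm o_P(1))G\tilde BG^T/n$ in the semidefinite order.

Since $q\ge\mathrm{Tr}(\Sigma)\asymp n$, we have $\max_i|\tilde\xi_i/\xi_i-1|=o_P(1)$. So the maximal absolute row sum of $\tilde B-B$ is $o_P(1)$, and so is its norm. Finally, $\|G\|^2=O_P(n)$ by Lemma A.6 with $p=n$. ∎

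**Lemma A.3.** Let $B\succeq0$ be any deterministic $n\times n$ matrices with $\|B\|\to b$, whose spectral distributions converge to a law $H$ of mean 1. Let $M_n$ be symmetric with $\|M_n-GBG^T/n\|=o_P(1)$. Then conclusions (a) and (b) of Theorem 4.2 hold for the overlap of $u_1(M_n)$.

*Proof.* It suffices to argue along subsequences. So assume that $n^{-1}\sum_{j\ge2}\lambda_j\delta_{\lambda_j}$ converges weakly to a finite measure $\pi$ on $[0,1-\delta]$. For $y>1-\delta$ put $Q(y)=\int(y-x)^{-1}d\pi(x)$. Then
$$Q(1)=\kappa,\qquad Q'(1)=-(\kappa+\eta).$$
Let $u=u_1(\Sigma)$. For fixed $\ell$ near 1, put
$$D_\ell=I+(\sqrt\ell-1)uu^T,\qquad \Gamma_\ell=D_\ell GBG^TD_\ell/n .$$
We find the limit of $\|\Gamma_\ell\|$ and then differentiate it in $\ell$.

*Step 1: a formula for the norm.* In this step and the next, $\lambda_1$ stands for $\ell$. Let $b_i$ be the eigenvalues of $B$. Then $\|\Gamma_\ell\|$ has the law of $\|Y\|^2$, where $Y$ has independent entries $Y_{ji}\sim N(0,\lambda_jb_i/n)$.

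We may assume $d=O(n^3)$. Indeed, only $O(n^3)$ of the $\lambda_j$ exceed $n^{-2}$. If the others have sum $s$, then by Lemma A.6 their rows contribute $(s/n)\,\mathrm{diag}(b_i)+o_P(1)$ to $Y^TY$. The same holds if they are replaced by $\lceil sn^2\rceil$ eigenvalues equal to $n^{-2}$. This replacement does not change $\pi$.

Apply Lemma A.7 to $X=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}$. Here $\sigma_X=O(1)$ and $\omega_X=O(n^{-1/2})$, so $\|Y\|=L(X)+o_P(1)$. The objective defining $L(X)$ is convex in $M$ and invariant under conjugation by diagonal sign matrices. So we may take $M=\mathrm{diag}(p_j,r_i)$. The objective is then
$$\max_{i,j}\ \max\{p_j^{-1}+\lambda_jR,\ r_i^{-1}+b_iP\},\qquad P=\frac1n\sum_j\lambda_jp_j,\quad R=\frac1n\sum_ib_ir_i .$$
It can be made at most $z$ if and only if there are $P,R>0$ such that
$$\frac1n\sum_j\frac{\lambda_j}{z-\lambda_jR}\le P,\qquad \frac1n\sum_i\frac{b_i}{z-b_iP}\le R,$$
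with all denominators positive. Substituting $y=z/R$, $t=z/P$ and $k=PR$ gives
$$L(X)^2=\inf_{k>0}k\,y_n(k)\,t_n(k).$$
Here $y_n(k)>\ell$ solves $n^{-1}\sum_j\lambda_j/(y-\lambda_j)=k$, and $t_n(k)>\|B\|$ solves $n^{-1}\sum_ib_i/(t-b_i)=k$.

*Step 2: the limit.* The monotone functions $y_n$ and $t_n$ converge pointwise to the continuous functions
$$y(k)=\inf\{y>\ell:Q(y)\le k\},\qquad t(k)=\inf\{t>b:J_1(t)\le k\}.$$
So they converge locally uniformly. Both are at least a constant times $\max(1,1/k)$, which confines the infimum to a fixed compact set of $k$. Hence, in probability,
$$\|\Gamma_\ell\|\to\Lambda(\ell):=\inf_{k>0} k\,y(k)\,t(k).$$

The function $k\,t(k)$ is nondecreasing, since it equals $\int w\{1-w/t(k)\}^{-1}dH$ for $k<J_1(b+)$ and $kb$ otherwise. Also $y(k)=\ell$ for $k\ge Q(\ell)$. Therefore
$$\Lambda(\ell)=\inf_{y\ge\ell}\Psi(y),\qquad \Psi(y)=y\,Q(y)\,t(Q(y)).$$

*Step 3: the derivative.* In both cases (a) and (b), $\Psi$ is smooth near 1. In case (a), the identity $-tJ_1'=J_1+J_2$ shows that $\log\{k\,t(k)\}$ has derivative $v/(1+v\kappa)$ at $k=\kappa$. In case (b) this derivative is $1/\kappa$. So
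$$\frac{\Psi'(1)}{\Psi(1)}=\frac{1-v\eta}{1+v\kappa}\ \text{ in case (a)},\qquad \frac{\Psi'(1)}{\Psi(1)}=-\frac\eta\kappa\ \text{ in case (b)}. \tag{A.3}$$

Both $Q(e^s)$ and $J_1(e^s)$ are power series in $e^{-s}$ with nonnegative coefficients, so they are log-convex in $s$. Hence $\log Q^{-1}(k)$ and $\log t(k)$ are convex in $\log k$. Thus $\log\Psi$ is a convex function of the monotone variable $\log Q(y)$. There are three possibilities.

- If $\Psi'(1)>0$, then $\Psi$ increases on some $[1-\epsilon,\infty)$, and $\Lambda=\Psi$ near 1.
- If $\Psi'(1)<0$, then $\Lambda$ is constant near 1.
- If $\Psi'(1)=0$, then 1 minimizes $\Psi$, and $\Psi(1)\le\Lambda(\ell)\le\Psi(\ell)$.

In each of them $\Lambda$ is differentiable at 1, and $\Lambda'(1)/\Lambda(1)=\{\Psi'(1)/\Psi(1)\}_+$.

*Step 4: the eigenvector.* Let $\hat u=u_1(M_n)$. Then $\hat u^T\Gamma_1\hat u=\Lambda(1)+o_P(1)$. Testing $\Gamma_\ell$ on the vector $D_\ell^{-1}\hat u$ gives
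$$\hat u^T\Gamma_1\hat u\le\|\Gamma_\ell\|\,\{1-(1-1/\ell)(\hat u^Tu)^2\}.$$
Hence
$$(1-1/\ell)(\hat u^Tu)^2\le1-\Lambda(1)/\Lambda(\ell)+o_P(1).$$
Divide by $1-1/\ell$, and let $\ell\to1$ from each side after $n\to\infty$. We get $(\hat u^Tu)^2\to\Lambda'(1)/\Lambda(1)$ in probability. By (A.3) this is the claimed limit. ∎

*Proof of Theorem 4.2.* For deterministic radii, combine Lemmas A.2 and A.3. For random radii, pass to subsequences along which the profile converges almost surely, and condition on the radii. ∎

### A.4 Proofs of Results in Section 5

The first lemma solves the extremal problem over $\mathcal H$. Laws that pool one tail into an atom, as $H_c$ does, are known extremizers under convex order constraints; see Kolotilin et al. (2022). For $t>2$ write $\beta(w)=t/(t-w)$. Then
$$\int\beta\,dH=1+J_1(t),\qquad\int\beta^2dH=1+2J_1(t)+J_2(t).$$

**Lemma A.4.** For $0<\kappa<1$ and $H\in\mathcal H$, we have $v(H,\kappa)\le v^*(\kappa)$.

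*Proof.* Let $t>2$ be the root belonging to $H$. Since $\beta$ is convex, $\int\beta\,dH_1\le\int\beta\,dH\le\int\beta\,dH_0$. By continuity there is a $c$ with $\int\beta\,dH_c=\int\beta\,dH$. Then $H_c$ has the same root $t$.

The function $I_{H_c}$ equals $0$ on $[0,c]$, equals $c(x-c)$ on $[c,2c]$, and equals $x^2/4$ on $[2c,2]$. The function $I_H$ is convex and lies between $0$ and $x^2/4$. So $\Delta=I_{H_c}-I_H$ is nonpositive on the first interval, concave on the second, and nonnegative on the third. Hence there is an $x_0$ with $\Delta\le0$ to its left and $\Delta\ge0$ to its right.

Now $(\beta^2)''=3\beta\beta''$, with $\beta$ increasing and $\beta''>0$. Using (A.1) twice,
$$\int\beta^2\,d(H_c-H)=3\int_0^2\beta\beta''\Delta\,dx\ \ge\ 3\beta(x_0)\int_0^2\beta''\Delta\,dx=0 .$$
So $v(H,\kappa)\le v(H_c,\kappa)$. ∎

**Lemma A.5.** The function $v^*$ is strictly increasing, $v^*(0+)=4/3$, and $v^*(1-)=3$.

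*Proof. Monotonicity.* From $-tJ_k'=k(J_k+J_{k+1})$ we get
$$-t\frac{d}{dt}\log\frac{J_2}{J_1^2}=2\Big(\frac{J_3}{J_2}-\frac{J_2}{J_1}\Big).$$
For $H_c$ with $c<1$, this is positive by the Cauchy–Schwarz inequality. The root $t$ decreases in $\kappa$, so $v(H_c,\kappa)$ is strictly increasing in $\kappa$. The maximum over $c$ is not attained at $c=1$, where $v=1$. So $v^*$ is strictly increasing.

*The limit at 0.* Jensen's inequality gives $t\ge1+1/\kappa$. So as $\kappa\to0$, $v(H_c,\kappa)\to\int w^2dH_c$ uniformly in $c$. The largest second moment is $4/3$.

*The upper bound at 1.* Put $P=t/(t-2c)$ and $D=t/(t-2)$. These range over all $1\le P\le D$ with $D>1$. Direct integration gives
$$\Big(1-\frac1D\Big)\int\beta\,dH_c=\frac{2(P-1)}{P+1}+\log\frac DP,\qquad \Big(1-\frac1D\Big)\int\beta^2dH_c=\frac{4P(P-1)}{(P+1)^2}+D-P. \tag{A.4}$$
Hence $\kappa<1$ is equivalent to $\phi(D)<0$, and $\int\beta^2dH_c\le6$ is equivalent to $\psi(D)\le0$, where
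$$\phi(D)=\log\frac DP+\frac2D-\frac4{P+1},\qquad \psi(D)=D-P+\frac6D+\frac{4P(P-1)}{(P+1)^2}-6 .$$
We show that the first condition implies the second.

Let $y=1/P\in(0,1]$, $T=1+2y+3y^2$, and $D_0=PT>2$. Then
$$\phi(D_0)=\log T+\frac{2y}T-\frac{4y}{1+y}.$$
As a function of $y$, this vanishes at $0$ and has derivative
$$\frac{2y(1-2y+2y^2+6y^3+9y^4)}{T^2(1+y)^2}>0 .$$
So $\phi(D_0)>0$. Since $\phi$ increases on $[2,\infty)$, the condition $\phi(D)<0$ forces $D\in[P,D_0]$.

The function $\psi$ is convex. At the two endpoints,
$$\psi(P)=(P-1)\Big\{\frac{4P}{(P+1)^2}-\frac6P\Big\}\le0,\qquad \psi(D_0)=-\frac{y(3+4y+14y^2-12y^3-9y^4)}{T(1+y)^2}\le0 .$$
The last inequality holds because $3+4y+14y^2\ge21y^2\ge12y^3+9y^4$. Thus $\psi(D)\le0$. It follows that $\kappa^2v^*(\kappa)\le5-2\kappa$, and so $v^*(1-)\le3$.

*The lower bound at 1.* Fix $a\in(0,2)$, take $D=P+a$, and let $P\to\infty$. Then $\phi(D)=(a-2)/P+O(P^{-2})$, so eventually $\kappa<1$. By (A.4), $\int\beta\,dH_c\to2$ and $\int\beta^2dH_c\to4+a$. That is, $\kappa\to1$ and $v(H_c,\kappa)\to1+a$. Now let $a\to2$. ∎

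*Proof of Theorem 5.1.* For $\kappa>1$, apply Theorem 4.2(b) to sparse contamination.

Let $\kappa<1$. In (5.1), as $L_n\to\infty$, the score of $\tau=1$ tends to $c$, and the score of $\tau=e^{sL_n}$ tends to $2c+2(1-c)s$ for $0<s<1$. So the profile is $(H_c,2)$. Choosing the maximizing $c$ and applying Theorem 4.2(a) gives
$$\limsup_n\inf_F\mathbb E_F\Omega_n\le\rho(v^*(\kappa)).$$

Conversely, $\inf_F\mathbb E_F\Omega_n$ is at least the infimum of $\mathbb E\Omega_n$ over deterministic radii. Choose radii within $1/n$ of that infimum. Every subsequence has a further subsequence with a profile $(H,b)$, where $H\in\mathcal H$ by Proposition 2.1 and $b\le2$. Then $J_1(b+)\ge J_1(2+)\ge1>\kappa$. By Theorem 4.2(a) and Lemma A.4, along this subsequence
$$\mathbb E\Omega_n\to\rho(v(H,\kappa))\ge\rho(v^*(\kappa)).$$
The properties of $v^*$ are Lemma A.5. ∎

*Proof of Corollary 5.2.* Here $\kappa=\gamma/\theta$ and $\eta=\gamma/\theta^2$. The limit is positive if and only if $\theta>\gamma$ and $\theta^2-\gamma v^*(\gamma/\theta)>0$. The function $v^*$ is continuous, being a maximum over $c\in[0,1]$ of a jointly continuous function. So $\theta^2-\gamma v^*(\gamma/\theta)$ is continuous and strictly increasing on $(\gamma,\infty)$. It tends to $\gamma(\gamma-3)$ as $\theta\downarrow\gamma$, which gives the two cases. As $\gamma\to0$ we have $\theta^*\asymp\sqrt\gamma$, so $v^*(\gamma/\theta^*)\to4/3$. ∎

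*Proof of Proposition 5.3.* Given the radii, the $m+1$ vectors $\xi_iU_i$ of a block are almost surely linearly independent. Their differences span an $m$-dimensional subspace of $\mathbb R^q$ whose law is rotation invariant, and hence uniform. So $\Pi_k$ has the law of $G_k(G_k^TG_k)^{-1}G_k^T$, where $G_k$ has $m$ independent $N_d(0,\Sigma)$ columns. The blocks are independent, which proves the first claim.

If $m=o(n)$, Lemma A.6 and a union bound give $\max_k\|G_k^TG_k/\mathrm{Tr}(\Sigma)-I_m\|=o_P(1)$. So Lemma A.3 applies to $\mathrm{Tr}(\Sigma)\widehat K_m$, with $B$ having $mN$ eigenvalues equal to $n/(mN)$ and the rest zero. In this case $J_1(b+)=\infty$ and $v=\lim n/(mN)$. ∎

### A.5 Auxiliary Lemmas

The first lemma is standard. It follows from Lemma 1 of Laurent and Massart (2000) and a union bound over a $1/4$-net of the sphere.

**Lemma A.6.** Let $z_j\sim N_p(0,I_p)$ be independent and let $a_j\ge0$. For an absolute constant $C$ and all $x>0$, with probability at least $1-2e^{-x}$,
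$$\Big\|\sum_ja_j(z_jz_j^T-I_p)\Big\|\le C\Big\{\Big((p+x)\sum_ja_j^2\Big)^{1/2}+(p+x)\max_ja_j\Big\}.$$

The second combines Corollary 2.3 of Bandeira et al. (2024) with the formula of Lehner (1999), which is their equation (1.6).

**Lemma A.7.** Let $X$ be a symmetric $N\times N$ matrix with centered, jointly Gaussian entries. Put $\sigma_X^2=\|\mathbb EX^2\|$, let $\omega_X^2$ be the norm of the covariance matrix of its entries, and let
$$L(X)=\inf_{M\succ0}\lambda_1(M^{-1}+\mathbb E\,XMX).$$
For an absolute constant $C$ and all $x\ge0$, with probability at least $1-e^{-x^2}$,
$$|\lambda_1(X)-L(X)|\le C(\sigma_X\omega_X)^{1/2}(\log N)^{3/4}+C\omega_Xx .$$
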